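# A Short Proof of the $L_p$-Loss Bound for Wavelet Linear Density Estimation under Association

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prakasa Rao (2003) bounded the mean squared $L_{p'}$-loss, $\max(2,p)\le p'<\infty$, of the wavelet linear estimator of a bounded, compactly supported density in a Besov class $B^s_{p,q}$, based on $N$ associated observations with polynomially decaying covariance sums. We give a short self-contained proof in which a pigeonhole inequality for block sums replaces the Rosenthal type inequality of Shao and Yu. We obtain the bound with a factor $N^{-2}$ that is missing from the original statement.

## 1 Introduction

A sequence $\{X_n,n\ge1\}$ is called *associated* if, for each $N$, any two coordinatewise nondecreasing functions of $(X_1,\dots,X_N)$ have nonnegative covariance whenever that covariance exists.

For such sequences, kernel estimators of a common marginal density were studied by Roussas (1991) and Bagai and Prakasa Rao (1995). Prakasa Rao (2003, Theorem 3.2) bounded the loss of the wavelet linear estimator under conditions (A1)–(A3) below, and Chaubey, Doosti and Prakasa Rao (2006) treated derivatives of the density. The 2003 proof uses two lemmas from Leblanc (1996) and a covariance inequality of Newman (1984). Its main step is an appeal to the Rosenthal type inequality of Shao and Yu (1996, Theorem 4.2).

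We prove the theorem without using any of these results. The argument rests on one observation: when a sum is cut into blocks, either one block carries a quarter of it, or two non-adjacent blocks are both large. The first case is handled by induction on the block length, and the second by a single covariance estimate. No truncation, conditioning or comparison with independent variables is needed. Since we work at a fixed point $x$, we also need no norm inequality for wavelet coefficients.

The resulting moment bound, Lemma 3.3, is a bounded-variable version of the inequalities of Birkel (1988) and Shao and Yu (1996). Induction on block length is the traditional approach to such inequalities (cf. Bulinski and Shashkin (2006)), and a covariance estimate of the kind we use appears in Demichev (2015). The dichotomy is borrowed from the "broad–narrow" argument of Bourgain and Guth (2011) in harmonic analysis. Our contribution is to use it here, where it reduces the induction to a few lines. Lemmas 3.1 and 3.2 are standard, and we include their proofs.

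## 2 Preliminaries

Let the $X_i$ have a common bounded density $f$ that vanishes outside a compact interval $\Lambda$. Let $\phi,\psi\in C^{r+1}$, $r\ge1$, be the scale function and wavelet of an orthonormal multiresolution analysis, both supported in $[-\delta,\delta]$. Write $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$. Let $P_j$ be the orthogonal projection onto the closed span of $\{\phi_{j,k}\}_{k\in Z}$, and put $D_j=P_{j+1}-P_j$. Then $P_{j+1}D_j=D_j$, and $f-P_{j_0}f=\sum_{j\ge j_0}D_jf$ in $L_2(R)$.

The hypotheses are those of Prakasa Rao (2003).

**(A1)** The sequence $\{X_n\}$ is associated and, for some $C_0,\alpha>0$,
$$\sup_{i\ge1}\sum_{|\ell-i|\ge n}Cov(X_i,X_\ell)\le C_0n^{-\alpha},\qquad n\ge1 .$$

**(A2)** For some $0<s<r+1$ and $p,q\ge1$,
$$\|P_0f\|_p+\Big[\sum_{j\ge0}(2^{js}\|D_jf\|_p)^q\Big]^{1/q}\le M .$$

**(A3)** $\max(2,p)\le p'<d<\infty$.

For $j_0\ge1$, the estimator is
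$$\hat f_N=\sum_k\hat\alpha_{j_0,k}\phi_{j_0,k},\qquad \hat\alpha_{j_0,k}=\frac1N\sum_{i=1}^N\phi_{j_0,k}(X_i).$$
Almost surely, only those $k$ contribute for which the supports of $\phi_{j_0,k}$ and $f$ meet.

The projection $P_j$ has the kernel $Q_j(x,y)=\sum_k\phi_{j,k}(x)\phi_{j,k}(y)$. For a given $x$, at most $2\delta+1$ of these terms are nonzero. Hence there is a constant $B=B(\phi)$ such that
$$|Q_j|\le B2^j,\qquad |\partial_yQ_j|\le B2^{2j},\qquad Q_j(x,y)=0\ \text{ if }|x-y|>2^{1-j}\delta. \tag{2.1}$$
Moreover,
$$\hat f_N(x)=\frac1N\sum_{i=1}^NQ_{j_0}(x,X_i),\qquad P_{j_0}f(x)=E\,Q_{j_0}(x,X_1), \tag{2.2}$$
and both functions vanish outside $\Lambda'=\Lambda+[-\delta,\delta]$, the first almost surely.

We put
$$t=p',\qquad s'=s+\frac1{p'}-\frac1p,\qquad v=Var(X_1)+C_0 .$$
By (A1), $\sum_\ell Cov(X_i,X_\ell)\le v$ for every $i$. The letter $C$ denotes constants that do not depend on $N$, $j_0$ or $x$.

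## 3 Main Result

We bound the two terms on the right of
$$E\|\hat f_N-f\|_t^2\le2\|f-P_{j_0}f\|_t^2+2E\|\hat f_N-P_{j_0}f\|_t^2. \tag{3.1}$$

**Lemma 3.1** Under (A2) and (A3), $\|f-P_{j_0}f\|_t\le C2^{-s'j_0}$.

**Proof:** Let $h=D_jf$. Since $h=P_{j+1}h$, Hölder's inequality and (2.1) give $\|h\|_\infty\le C2^{j/p}\|h\|_p$. By (A2),
$$\|h\|_t\le\|h\|_\infty^{1-p/t}\|h\|_p^{p/t}\le C2^{j(1/p-1/t)}\|h\|_p\le CM2^{-s'j}.$$
If $s'>0$, sum over $j\ge j_0$. If $s'\le0$, it suffices to note that $f-P_{j_0}f$ vanishes outside $\Lambda'$ and is bounded by $(1+4\delta B)\|f\|_\infty$. ∎

The second term requires a covariance inequality, due to Newman (1984) and Bulinski and Shabanovich (1998).

**Lemma 3.2** Assume (A1), and let $I,J$ be finite sets of indices. Let $F=F(X_i,i\in I)$ and $G=G(X_\ell,\ell\in J)$ be Lipschitz in each coordinate, with constants $\kappa$ and $\mu$ respectively. Then
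$$Cov(F,G)\le\kappa\mu\sum_{i\in I}\sum_{\ell\in J}Cov(X_i,X_\ell).$$

**Proof:** Put $U=\kappa\sum_{i\in I}X_i$ and $V=\mu\sum_{\ell\in J}X_\ell$. The functions $U\pm F$ and $V\pm G$ are coordinatewise nondecreasing, so
$$0\le Cov(U+F,V-G)+Cov(U-F,V+G)=2Cov(U,V)-2Cov(F,G).\qquad∎$$

The next lemma is the main step.

**Lemma 3.3** Assume (A1), and let $2\le t<\infty$ and $m\ge1$. Let $g$ be $m$-Lipschitz, with $|g|\le1$ and $Eg(X_1)=0$. Then, with $C$ depending only on $t$ and $v$,
$$E\Big|\sum_{i=1}^Ng(X_i)\Big|^t\le CH(N),\qquad\text{where } H(n)=\max\big(m^tn^{t/2},\ m^2n^{t-1-\alpha}\big).$$

**Proof:** For an interval $I$ of positive integers, write $S_I=\sum_{i\in I}g(X_i)$. Lemma 3.2 gives
$$ES_I^2\le vm^2|I|, \tag{3.2}$$
which settles the case $t=2$.

Let $t>2$, and fix an integer $b\ge2$ with $b^{t/2}>4^tb$. The ratio $H(n)/n^{t/2}=\max(m^t,m^2n^{t/2-1-\alpha})$ is nondecreasing in $n\ge1$, because it equals $m^t$ when the exponent of $n$ is negative. Thus $H$ is increasing, and
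$$b^{t/2}H(n)\le H(bn)\le b^tH(n).$$
It therefore suffices to find $A=A(t,v)\ge1$ such that, for $n=1,b,b^2,\dots$,
$$E|S_I|^t\le AH(n)\qquad\text{for all intervals with }|I|\le n. \tag{3.3}$$

This is clear for $n=1$. Assume it for $n$, and let $|I|\le bn$. Cut $I$ into at most $b$ consecutive blocks $I_1,I_2,\dots$, each of length $n$ except that the last may be shorter. Put $Z_a=|S_{I_a}|$. We claim that
$$|S_I|^t\le4^t\sum_aZ_a^t+(2b)^t\sum_{c\ge a+2}Z_a^{t-1}Z_c, \tag{3.4}$$
where the last sum runs over pairs $(a,c)$.

Call a block *large* if $Z_a\ge|S_I|/(2b)$. If two non-adjacent blocks are large, the second term alone gives (3.4). Otherwise at most two blocks are large. The remaining $Z_a$ add up to at most $|S_I|/2$, so some $Z_a$ is at least $|S_I|/4$, and the first term gives (3.4).

Now let $c\ge a+2$. The blocks $I_a$ and $I_c$ are more than $n$ apart. Since $Z_a\le n$, the function $Z_a^{t-1}$ is $tn^{t-2}m$-Lipschitz in each coordinate, while $Z_c$ is $m$-Lipschitz. By Lemma 3.2 and (A1),
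$$Cov(Z_a^{t-1},Z_c)\le tn^{t-2}m^2\cdot nC_0n^{-\alpha}\le tvH(n).$$
By Jensen's inequality, (3.3) and (3.2),
$$EZ_a^{t-1}\,EZ_c\le(AH(n))^{1-1/t}(vm^2n)^{1/2}\le v^{1/2}A^{1-1/t}H(n).$$
Taking expectations in (3.4), we get
$$E|S_I|^t\le\big[4^tbA+(2b)^tb^2(tv+v^{1/2})A^{1-1/t}\big]H(n).$$
Since $4^tb<b^{t/2}$, the bracket is at most $b^{t/2}A$ once $A$ is large enough in terms of $t$ and $v$. Then $E|S_I|^t\le AH(bn)$, which completes the induction. ∎

We return to (3.1). Fix $x$ and take
$$m=2^{j_0},\qquad g(y)=\frac{Q_{j_0}(x,y)-P_{j_0}f(x)}{2Bm},\qquad z=\frac{m^2}{N^{1+\alpha}}.$$
By (2.1) and (2.2), $g$ satisfies the hypotheses of Lemma 3.3, and $\hat f_N(x)-P_{j_0}f(x)=2Bm\,\bar g$, where $\bar g=N^{-1}\sum_{i\le N}g(X_i)$. The lemma gives
$$E|\bar g|^t\le C\{(m^2/N)^{t/2}+z\}.$$
We may replace $z$ here by $z^\lambda$ for any $0\le\lambda\le1$: if $z\le1$ then $z\le z^\lambda$, and if $z>1$ then $|\bar g|\le1\le z^\lambda$. Integrating over $x\in\Lambda'$ yields
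$$E\|\hat f_N-P_{j_0}f\|_t^t\le Cm^t\{(m^2/N)^{t/2}+z^\lambda\}. \tag{3.5}$$

It remains to compare (3.5) with the three terms in Prakasa Rao's bound. For $\varepsilon>0$, these are
$$T_1=N^{1+\varepsilon}2^{j_0t/2},\qquad T_2=\Big(N2^{3j_0}\max_{1\le i\le N}\sum_{\ell=1}^NCov(X_i,X_\ell)\Big)^{t/2},$$
$$T_3=N^{\theta\vee(1+\varepsilon)}\,2^{(j_0/2)d(t-2)/(d-2)}\,2^{3j_0(d-t)/(d-2)},\qquad \theta=\frac{d(t-1)-t+\alpha(t-d)}{d-2}.$$
Choose $\lambda=(d-t)/(d-2)$, which lies in $(0,1]$ by (A3). Then $\theta=t-(1+\alpha)\lambda$ and $d(t-2)/(d-2)=t-2\lambda$. The maximum in $T_2$ is at least $Var(X_1)$, which is positive because $X_1$ has a density. Hence
$$T_2\ge Var(X_1)^{t/2}\,N^tm^{t/2}(m^2/N)^{t/2},\qquad T_3\ge N^tm^{t/2}z^\lambda,$$
and (3.5) gives
$$E\|\hat f_N-P_{j_0}f\|_t^t\le Cm^{t/2}N^{-t}(T_2+T_3). \tag{3.6}$$

By Jensen's inequality, $E\|\cdot\|_t^2\le(E\|\cdot\|_t^t)^{2/t}$. Inserting Lemma 3.1 in (3.1), together with either (3.5) for $\lambda=1$ or (3.6), proves the following theorem.

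**Theorem 3.4:** Let $f$ be bounded and compactly supported, and assume (A1)–(A3). There is a constant $C$ such that, for all $N\ge1$, $j_0\ge1$ and $\varepsilon>0$,
$$E\|\hat f_N-f\|_{p'}^2\le C\Big[\frac{2^{4j_0}}N+2^{2j_0}\Big(\frac{2^{2j_0}}{N^{1+\alpha}}\Big)^{2/p'}+2^{-2s'j_0}\Big] \tag{3.7}$$
and
$$E\|\hat f_N-f\|_{p'}^2\le C\Big[\frac{2^{j_0}}{N^2}\{T_1+T_2+T_3\}^{2/p'}+2^{-2s'j_0}\Big]. \tag{3.8}$$
In particular, (3.8) holds with $2^{j_0}/N^2$ replaced by the larger factor $2^{2j_0(\frac32-\frac1{p'})}2^{j_0}$, which is Theorem 3.2 of Prakasa Rao (2003).

## 4 Remarks

**1.** In the 2003 preprint, the factor $N^{-p'}$ that comes from averaging is omitted in passing to its equation (3.10). The bound printed there therefore does not tend to zero, and it already follows from Lemma 3.1 and the trivial estimate $|\hat f_N-P_{j_0}f|\le2B2^{j_0}$. Inequality (3.8) is what the original argument gives when the factor is restored and the powers of $2^{j_0}$ are kept exact, so it is the statement we have taken as the target. The exponent of $N$ in $T_3$ is printed with an unclosed parenthesis, and we have read it as in Shao and Yu (1996).

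**2.** If $s'>0$, and in particular if $s\ge1/p$, the constant in Theorem 3.4 depends on $f$ only through $M$ and the length $|\Lambda|$. To see this, we need only two-sided bounds on $\sigma^2=Var(X_1)$. Clearly $\sigma\le|\Lambda|$. Lemma 3.1 and $|P_1f|\le2B$ bound $\|f\|_t$ from above. The inequalities of Chebyshev and Hölder then bound $\sigma$ from below, since
$$\tfrac34\le P(|X_1-EX_1|\le2\sigma)\le\|f\|_t(4\sigma)^{1-1/t}.$$

**3.** If $\alpha\ge p'/2-1$, the middle term of (3.7) is at most the first. If also $s'>0$, the choice $2^{j_0}\asymp N^{1/(2s'+4)}$ gives $E\|\hat f_N-f\|_{p'}^2=O(N^{-s'/(s'+2)})$. We do not claim that this rate is optimal.
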